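# On the optimal convergence rate of multisplitting iteration methods with unequal delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multisplitting methods without a synchronization barrier are studied for positive definite, not necessarily symmetric, linear systems whose matrix is a sum of pieces. A product with the $k$th piece arrives after at most $\tau_k$ time units, and only these products are charged. The integers $\tau_k$, majorants of the pieces and a lower bound for the symmetric part of the matrix are assumed known. In this model the optimal worst-case rate of deterministic methods is determined exactly if products may overlap in time, and within a factor 4 if each processor computes one at a time. In the symmetric case the optimal method satisfies the classical Chebyshev error bound. For ill-conditioned symmetric systems with scalar bounds, its rate depends on a weighted root mean square of the delays. Under a balance condition, methods with a barrier are governed by the largest delay, however many local iterations they perform. A version for convex minimization is also given.

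*MSC:* 65F10; 65Y05; 65Y20

*Keywords:* System of linear equations; Matrix multisplitting; Asynchronous iteration; Chebyshev acceleration; Optimal convergence rate

## 1. Introduction

Consider the large sparse system of linear equations

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\qquad H=\tfrac12(A+A^{\mathsf T})\succ0, \tag{1}$$

with solution $x^*$, on a machine with $K$ processors and a host. A multisplitting method [17] lets each processor iterate with a splitting of its own and combines the results by weighting matrices. When the workloads or the communication times differ, the faster processors must wait.

The nonstationary method of Bru, Elsner and Neumann [5] spends this time on further local iterations, but keeps a barrier at the end of each major step. Its convergence for symmetric positive definite matrices was studied by Castel, Migallón and Penadés [7], who also considered asynchronous versions, and by Bai [4], who allowed nonscalar and negative weights. In closing, Bai suggested that asynchronous methods may be faster still, and pointed towards a theory of them for positive definite matrices. This raises the question of how fast any method can be when the delays are unequal.

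We write

$$A=A_0+\sum_{k=1}^K(B_k-C_k+S_k),\qquad B_k\pm C_k\succeq0,\qquad F_k\pm \mathrm iS_k\succeq0, \tag{2}$$

where $A_0,B_k,C_k,F_k$ are real symmetric and $S_k$ is real skew-symmetric. The matrix $A_0$ may be indefinite. The *symmetric case* is $S_k=F_k=0$. The condition on $B_k+C_k$ corresponds to assumption (a) of [4, Theorem 3.1]. Every matrix in (1) has such a representation with diagonal $A_0,B_k,F_k$; see Section 2.

Processor $k$, given a vector $v$, returns $C_kv$ and $S_kv$ at most $\tau_k$ time units later. The $\tau_k$ are positive integers, and $\tau=\max_k\tau_k$. A processor is *pipelined* if it accepts new vectors while earlier ones are outstanding, as a communication link does. It is *serial* if it handles one vector at a time. We do not charge for the work of the host, which in our linear methods consists of vector operations and of products and solves with linear combinations of $A_0,B_k,F_k$.

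In this paper we show that the answer is determined by the matrix function

$$\Phi(\eta)=\sum_{k=1}^K\big[(\cosh\eta\tau_k-1)B_k+(\sinh\eta\tau_k)F_k\big]. \tag{3}$$

Call $\eta>0$ *admissible* if $\Phi(\eta)\preceq H$. For each admissible $\eta$ we construct a method whose error at time $t$ is $O(\mathrm e^{-\eta t})$ on pipelined processors, and one with error $O(\mathrm e^{-\eta t/4})$ on serial processors. If only a bound $H\succeq D\succ0$ is known, then in the worst case no deterministic method has a rate above

$$\eta_*=\max\{\eta>0:\Phi(\eta)\preceq D\}. \tag{4}$$

For example, in the symmetric case with $B_k=w_kI$, $\sum_kw_k=1$ and $D=\lambda I$,

$$\sum_kw_k\cosh\eta_*\tau_k=1+\lambda,\qquad \eta_*\sim\Big(\frac{2\lambda}{\sum_kw_k\tau_k^2}\Big)^{1/2}\quad(\lambda\to0). \tag{5}$$

For $K=1$ in the symmetric case, these results contain the Chebyshev method [12] and its optimality [15]. Arjevani, Shamir and Srebro [2] proved a lower bound of the right order for one common delay. Several works treat unequal delays or costs:

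- Even, Hendrikx and Massoulié [10] obtain unaccelerated rates that depend on local delays.
- The time complexities of Tyurin and Richtárik [18] for workers holding different functions carry the largest computing time in their deterministic term.
- Gradient sliding [13,14] and nonuniform sampling [1] use different pieces at different frequencies, one after another. The constant of the many-term method in [13] grows exponentially with the number of terms. After grouping processors of similar speed, such methods approach the order in (5) up to a factor that grows with the number of groups.

Other results on asynchronous solvers use randomization [3,6] or second order iterations [9]. To our knowledge, the exact rate (4) and the lower bound for unequal delays are new.

Our construction borrows the lossless delay lines of wave digital filters [11]. Wei and Yang [19] used transmission lines to obtain a convergent asynchronous solver for symmetric positive definite systems. Here the lines are tuned to attain the optimal rate. Unlike chaotic relaxation [8], our methods label their messages and use the bounds $\tau_k$.

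## 2. The multisplitting iteration methods

Let $\eta$ be admissible. Both methods use a number $\alpha>0$ and integer lags $\ell_k$ with $\alpha\ell_k=\eta\tau_k$. Put $\theta=\mathrm e^{-\alpha}$ and

$$N=\tanh(\alpha/2)\,(A_0-\Phi(\eta)),\qquad G=N+\sum_k\big[(\sinh\eta\tau_k)B_k+(\cosh\eta\tau_k)F_k\big].$$

Lemma 3.1 shows that $G\succ0$. The initial guess is zero; for another guess, replace $b$ by its residual.

**Method 2.1** (*Pipelined processors*).

1. Set $\alpha=\eta$ and $\ell_k=\tau_k$. Set $u^p=0$ for $p<0$, $u^0=G^{-1}b$, and $y_k^p=z_k^p=0$ for $p\le0$. Write $v_k^p=u^p$.
2. At time $p=1,2,\dots$, form for each $k$
$$y_k^p=y_k^{p-2\ell_k}+2\big(C_kv_k^{p-\ell_k}-B_kv_k^{p-2\ell_k}\big),$$
$$z_k^p=-z_k^{p-2\ell_k}+2\big(F_kv_k^{p-2\ell_k}-S_kv_k^{p-\ell_k}\big).$$
3. Solve
$$Gu^p=\sum_k\big[(\sinh\eta\tau_k)y_k^p+(\cosh\eta\tau_k)z_k^p\big]-2N\sum_{i<p}u^i.$$
4. Set $x^p=\sum_{i=0}^p\theta^iu^i$.

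The vector $u^p$ is sent at time $p$, and the answer of processor $k$ is first needed at time $p+\tau_k$. Early answers are stored. If an answer is late, the host waits, and the iterates do not change.

**Method 2.2** (*Serial processors*).

1. Choose a final time $t$. Set $\alpha=\eta/4$ and $\ell_k=4\tau_k$.
2. For each $k$, divide the integers into consecutive blocks of length $2\tau_k$, one of which ends at $t$. Let $\Pi_k$ act on a sequence by orthogonal projection, on each block, onto the span of the sequences $(1)_p$ and $(\theta^p)_p$.
3. Run the recurrences of Method 2.1 up to time $t$ with these parameters and with $v_k=\Pi_ku$, applied componentwise.

On a block ending at time $s$ we have $v_k^p=a+\theta^pa'$, with two vectors $a,a'$ known at time $s$. Processor $k$ treats them in turn and finishes by time $s+2\tau_k$, when the next block ends. The answers are first needed at time $s+2\tau_k+1$. Thus the method runs on serial processors.

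The matrices $E_0=G^{-1}N$ and $E_k=G^{-1}[(\sinh\eta\tau_k)B_k+(\cosh\eta\tau_k)F_k]$ sum to $I$ and play the role of weighting matrices. As in [4], they need not be scalar or nonnegative. The representation (2) covers the following situations.

**(i) An arbitrary matrix with communication delays.** Let $h_{ij}$ and $s_{ij}$ be the entries of $H$ and $A-H$. For each coupled pair $k=(i,j)$ with $i<j$, put $I_k=e_ie_i^{\mathsf T}+e_je_j^{\mathsf T}$ and

$$C_k=-h_{ij}(e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}),\quad S_k=s_{ij}(e_ie_j^{\mathsf T}-e_je_i^{\mathsf T}),\quad B_k=|h_{ij}|I_k,\quad F_k=|s_{ij}|I_k.$$

Then $A_0$, $N$ and $G$ are diagonal. Method 2.1 needs no host: node $i$ updates its own component from values that reach it from each neighbour $j$ with delay $\tau_{ij}=\tau_{ji}$.

**(ii) Finite element matrices.** Here $B_k-C_k$ is the stiffness matrix of subdomain $k$, and $2B_k$ is a diagonal majorant of it.

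**(iii) Classical multisplittings.** Let $A=P_k-Q_k$ with $A$ and $P_k$ symmetric and $P_k+Q_k\succ0$. Put $T_k=P_k^{-1}Q_k$, and let $w_k>0$ sum to one. The equivalent system

$$A\Big(I-\sum_kw_kT_k\Big)x=A\sum_kw_kP_k^{-1}b$$

has the form (2) with $A_0=0$, $B_k=w_kA$ and $C_k=w_kAT_k$. The left factor $A$ cancels from the recurrences, so processor $k$ only applies $T_k$. Admissibility means $\sum_kw_k(\cosh\eta\tau_k-1)\le1-\lambda_{\max}(\sum_kw_kT_k)$, and the error is measured in the energy norm of the equivalent system.

## 3. Convergence theory for positive definite matrices

Write $\|x\|_B^2=x^{\mathsf T}Bx$ and

$$c(q)=\frac{1+q}{1-q}=1+2\sum_{p\ge1}q^p,\qquad \operatorname{Re}c(q)=\frac{1-|q|^2}{|1-q|^2}>0\quad(|q|<1).$$

With $r=q^{\ell_k}$, define

$$Y_k(q)=(\sinh\eta\tau_k)\frac{(1+r^2)B_k-2rC_k}{1-r^2}+(\cosh\eta\tau_k)\frac{(1-r^2)F_k+2rS_k}{1+r^2},$$

$$Y(q)=Nc(q)+\sum_kY_k(q).$$

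We also let $q$ act as the delay $(qu)^p=u^{p-1}$ on sequences that vanish for all sufficiently negative $p$. Step 2 says that

$$(\sinh\eta\tau_k)y_k+(\cosh\eta\tau_k)z_k=(Y_k(0)-Y_k(q))v_k.$$

Hence both methods can be written as

$$Nc(q)u+\sum_k\big[Y_k(q)v_k+Y_k(0)(u-v_k)\big]=b\,\delta, \tag{6}$$

where $\delta^0=1$ and $\delta^p=0$ otherwise. For Method 2.2, this holds at all indices $p\le t$.

**Lemma 3.1.** *Assume (1) and (2), and let $\eta$ be admissible. There are finitely many Hermitian matrices $G_j\succeq0$ and numbers $|\zeta_j|=1$ such that $Y(q)=\sum_jG_jc(\zeta_jq)$. Moreover,*

$$\sum_jG_j=G\succ0,\qquad Y(\theta)=A,\qquad \sum_j\frac{G_j}{|1-\zeta_j\theta|^2}=\frac{H}{1-\theta^2}. \tag{7}$$

**Proof.** Partial fractions give

$$\begin{aligned}Y_k(q)={}&\tfrac12(\sinh\eta\tau_k)\big[(B_k-C_k)c(r)+(B_k+C_k)c(-r)\big]\\&+\tfrac12(\cosh\eta\tau_k)\big[(F_k-\mathrm iS_k)c(\mathrm ir)+(F_k+\mathrm iS_k)c(-\mathrm ir)\big].\end{aligned}$$

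Comparison of power series shows that $c(\omega q^\ell)=\ell^{-1}\sum_{\zeta^\ell=\omega}c(\zeta q)$ for $|\omega|=1$. By (2), each $Y_k$ therefore has an expansion of the required kind.

Exactly one of its terms has $\zeta=1$. We merge these $K$ terms with $Nc(q)$ into one term $G_0c(q)$, and keep all other terms separate. Since $\sinh(\alpha\ell_k)/(2\ell_k)\ge\alpha/2\ge\tanh(\alpha/2)$,

$$G_0=N+\sum_k\frac{\sinh\alpha\ell_k}{2\ell_k}(B_k-C_k)\succeq\tanh(\alpha/2)\,(H-\Phi(\eta))\succeq0.$$

At $q=\theta$ we have $r=\mathrm e^{-\eta\tau_k}$, so

$$Y_k(\theta)=(\cosh\eta\tau_k)B_k-C_k+(\sinh\eta\tau_k)F_k+S_k,\qquad Nc(\theta)=A_0-\Phi(\eta).$$

Thus $Y(\theta)=A$. Taking Hermitian parts gives the last identity in (7). Since $H\succ0$, the $G_j$ have no common null vector, and so $G=Y(0)=\sum_jG_j\succ0$. $\square$

**Theorem 3.2.** *Assume (1) and (2), and let $\eta$ be admissible. Then, for every $t\ge0$,*

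$$\|x^t-x^*\|_H\le\frac2\alpha\,\mathrm e^{-\alpha t}\|x^*\|_H,$$

*where $\alpha=\eta$ for Method 2.1, and $\alpha=\eta/4$ for Method 2.2 with final time $t$.*

**Proof.** For Method 2.1 put $\Pi_k=I$. Replace $u^p$ by zero for $p>t$. Since a block ends at $t$, the sequence $v_k=\Pi_ku$ is unchanged for $p\le t$ and vanishes for $p>t$. Let $g$ be the left side of (6) for these truncated sequences. Then $g^p=b\,\delta^p$ for $p\le t$. By the definition of $\Pi_k$,

$$\sum_pv_k^p=\sum_pu^p,\qquad \sum_p\theta^pv_k^p=\sum_p\theta^pu^p=x^t. \tag{8}$$

Let $v$ be any real, finitely supported vector sequence that vanishes after $t$. Let $|\zeta|=1$ and $m=\sum_p\zeta^{-p}v^p$. From $(c(\zeta q)v)^p=v^p+2\sum_{i<p}\zeta^{p-i}v^i$ we obtain, for every Hermitian $Q$,

$$\operatorname{Re}\sum_p(v^p)^{\mathsf T}Q\,(c(\zeta q)v)^p=m^*Qm,\qquad (c(\zeta q)v)^p=2\zeta^pm\quad(p>t). \tag{9}$$

Put $m_0=\sum_pu^p$. If the term $j\ne0$ of Lemma 3.1 comes from $Y_k$, put $m_j=\sum_p\zeta_j^{-p}v_k^p$. By (8), all terms merged into $G_0$ have the same vector $m_0$.

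We take the inner product of $g$ with $u$, summed over $p$. The operator $Y_k(q)$ is a series in $q^{\ell_k}$, and $\ell_k$ is a multiple of the block length, so $Y_k(q)$ commutes with $\Pi_k$. Hence

$$\langle u,Y_k(q)v_k\rangle=\langle v_k,Y_k(q)v_k\rangle,$$

$$\langle u,Y_k(0)(u-v_k)\rangle=\langle u-v_k,Y_k(0)(u-v_k)\rangle\ge0.$$

The first identity in (9) now yields

$$\sum_jm_j^*G_jm_j\le\langle u,g\rangle=b^{\mathsf T}u^0=\|u^0\|_G^2. \tag{10}$$

Next, (8) gives $\sum_p\theta^pg^p=Y(\theta)x^t=Ax^t$. Evaluating the terms with $p>t$ by the second identity in (9), we find

$$Ax^t-b=2\sum_j\frac{(\zeta_j\theta)^{t+1}}{1-\zeta_j\theta}\,G_jm_j.$$

Multiply on the left by $d^{\mathsf T}$, where $d=x^t-x^*$. The Cauchy–Schwarz inequality, (7) and (10) give

$$\|d\|_H^2\le\frac{2\theta^{t+1}}{\sqrt{1-\theta^2}}\,\|d\|_H\|u^0\|_G.$$

In the same way, using $|c(\zeta_j\theta)|\le(1+\theta)/|1-\zeta_j\theta|$,

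$$\|u^0\|_G^2=(u^0)^{\mathsf T}Ax^*=\sum_jc(\zeta_j\theta)(u^0)^{\mathsf T}G_jx^*\le\frac{1+\theta}{\sqrt{1-\theta^2}}\,\|u^0\|_G\|x^*\|_H.$$

Thus $\|d\|_H\le2\theta^{t+1}(1-\theta)^{-1}\|x^*\|_H$. Finally, $\theta/(1-\theta)=1/(\mathrm e^\alpha-1)\le1/\alpha$. $\square$

In the symmetric case, another combination of the same vectors gives the Chebyshev bound itself.

**Theorem 3.3.** *Assume (1) and (2) in the symmetric case, and let $\eta$ be admissible. With the vectors $u^p$ of Method 2.1, put*

$$\hat x^t=\sum_{p=0}^t\frac{\sinh((t+1-p)\eta)}{\cosh((t+1)\eta)}\,u^p.$$

*Then*

$$\|\hat x^t-x^*\|_A\le\frac{\|x^*\|_A}{\cosh((t+1)\eta)}.$$

**Proof.** By Lemma 3.1, $Y(q)$ has a positive definite Hermitian part for $|q|<1$. Its inverse $Z(q)=\sum_pZ_pq^p$ is therefore analytic there and has the same property. The $Z_p$ are real symmetric, $Z(\theta)=A^{-1}$, and (6) gives $u^p=Z_pb$. Hence $\hat x^t=Rb$, where $R$ is the corresponding combination of the $Z_p$ and is symmetric.

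Fix $v\in\mathbb R^n$. Herglotz's theorem states that a function analytic in the unit disc, real at $0$ and with nonnegative real part, equals $\int c(\mathrm e^{\mathrm i\varphi}q)\,d\mu(\varphi)$ for a finite positive measure $\mu$. Applied to $v^{\mathsf T}Z(q)v$, whose coefficients are real, it gives

$$v^{\mathsf T}Z_0v=\int d\mu,\qquad v^{\mathsf T}Z_pv=2\int\cos p\varphi\,d\mu\quad(p\ge1),\qquad v^{\mathsf T}A^{-1}v=\int P\,d\mu,$$

where $P(\varphi)=\sinh\eta/(\cosh\eta-\cos\varphi)>0$. For $s=t+1$ we have

$$\sinh s\eta+2\sum_{p=1}^{s-1}\sinh((s-p)\eta)\cos p\varphi=P(\varphi)(\cosh s\eta-\cos s\varphi),$$

as follows by multiplying by $\cosh\eta-\cos\varphi$ and comparing Fourier coefficients. Therefore

$$|v^{\mathsf T}(A^{-1}-R)v|=\frac{\left|\int P(\varphi)\cos s\varphi\,d\mu\right|}{\cosh s\eta}\le\frac{v^{\mathsf T}A^{-1}v}{\cosh s\eta}.$$

By symmetry, $\|I-A^{1/2}RA^{1/2}\|_2\le1/\cosh s\eta$, which proves the assertion. $\square$

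**Example 3.1.** Let $A$ be the seven-point Dirichlet Laplacian, with diagonal $6$, on a cubic grid of $n$ nodes. Use the representation (i), and let $\tau(i)$ be the largest delay of a link at node $i$. If $\eta\tau\le1$, then Hölder's inequality and the discrete Sobolev inequality $(\sum_ix_i^6)^{1/3}\le C\,x^{\mathsf T}Ax$ give

$$x^{\mathsf T}\Phi(\eta)x\le6\eta^2\sum_i\tau(i)^2x_i^2\le6C\eta^2\Big(\sum_i\tau(i)^3\Big)^{2/3}x^{\mathsf T}Ax.$$

By Theorem 3.3, the time per digit is $O((\sum_i\tau(i)^3)^{1/3})$. The synchronous Chebyshev method takes time of order $\tau n^{1/3}$ per digit. If a bounded number of links have delay $n^{1/3}$ and all others have delay one, these times are $O(n^{1/3})$ and of order $n^{2/3}$, respectively.

## 4. The optimality and comparison theory

Fix the delays and $n\times n$ symmetric matrices $D\succ0$, $B_k\succeq0$, $F_k\succeq0$, with the $B_k,F_k$ not all zero. Let $\mathcal P$ be the class of all systems (1), (2), of any order $nm$, that have majorants $B_k\otimes I_m$ and $F_k\otimes I_m$ and satisfy $H\succeq D\otimes I_m$. For $n=1$ this is the class of all systems with given spectral bounds. The number $\eta_*$ of (4) is admissible throughout $\mathcal P$.

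A *deterministic method* knows these data, $A_0$ and $b$. At each integer time it sends at most $\nu$ vectors to the processors, where $\nu$ is arbitrary but independent of $m$. These vectors and its output may be any functions of the information it has received.

**Theorem 4.1.** *For every deterministic method and every integer $t\ge0$, there is a system in $\mathcal P$ with $x^*\ne0$ such that, if the delays are exactly $\tau_k$, the output $\tilde x$ at time $t$ satisfies*

$$\|\tilde x-x^*\|_H\ge\gamma\,\mathrm e^{-\eta_*(t+\tau+1)}\|x^*\|_H.$$

*Here $\gamma=1/2$ in the symmetric case, and $\gamma=(2+4/\eta_*)^{-1/2}$ in general.*

**Proof.** Write $\eta=\eta_*$. By maximality there is $v\ne0$ with $Dv=\Phi(\eta)v$. Let $M$ be a large even integer. For $i\in\mathbb Z_M$, let $|i|$ be the cyclic distance to $0$, and let $(U\xi)_i=\xi_{i+1}$. Put $W_k^\pm=\frac12(U^{\tau_k}\pm U^{-\tau_k})$.

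Let $V\in\mathbb R^{m\times M}$ have orthonormal columns $e_i$, to be chosen below, and set

$$A_0=D\otimes I,\qquad C_k=B_k\otimes VW_k^+V^{\mathsf T},\qquad S_k=F_k\otimes VW_k^-V^{\mathsf T}.$$

Since $\|W_k^\pm\|_2\le1$, the resulting system belongs to $\mathcal P$. Take $x^*=v\otimes V\xi$ and $b=Ax^*$, where for $0\le i<M$

$$\xi_i=\mathrm e^{-\eta i}+\mathrm e^{-\eta(M-i)}\quad\text{(symmetric case)},\qquad \xi_i=\mathrm e^{-\eta i}\quad\text{(general case)}.$$

For $|i|>\tau$, the coefficient of $e_i$ in $b$ is $\xi_i(D-\Phi(\eta))v=0$. So $b$ involves only the columns with $|i|\le\tau$.

We first estimate

$$\|x^*\|_H^2=\|v\|_D^2\|\xi\|_2^2+\sum_k\|v\|_{B_k}^2\,\xi^{\mathsf T}(I-W_k^+)\xi.$$

In the symmetric case $|\ln(\xi_{i+\tau_k}/\xi_i)|\le\eta\tau_k$ around the whole cycle. Hence

$$\xi^{\mathsf T}(I-W_k^+)\xi=\tfrac12\sum_i(\xi_{i+\tau_k}-\xi_i)^2\le(\cosh\eta\tau_k-1)\sum_i\xi_i\xi_{i+\tau_k}\le(\cosh\eta\tau_k-1)\|\xi\|_2^2.$$

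In the general case $\xi_{i+\tau_k}\ge\mathrm e^{-\eta\tau_k}\xi_i$, so

$$\xi^{\mathsf T}(I-W_k^+)\xi\le(1-\mathrm e^{-\eta\tau_k})\|\xi\|_2^2\le\frac2\eta(\cosh\eta\tau_k-1)\|\xi\|_2^2.$$

Since $\sum_k(\cosh\eta\tau_k-1)B_k\preceq D$, both cases give

$$2\gamma^2\|x^*\|_H^2\le\|v\|_D^2\|\xi\|_2^2. \tag{11}$$

Summing the geometric series shows that, for $M$ large enough,

$$\sum_{|i|>\tau+t}\xi_i^2\ge\tfrac12\,\mathrm e^{-2\eta(\tau+t+1)}\|\xi\|_2^2. \tag{12}$$

We now choose $V$ by the resisting oracle argument of [15]. Regard a vector of $\mathbb R^n\otimes\mathbb R^m$ as $n$ components in $\mathbb R^m$, and take $m\ge M+n(\nu(t+1)+1)$. Fix the $e_i$ with $|i|\le\tau$ arbitrarily, which fixes $b$. After the method has acted at time $s<t$, choose the $e_i$ with $|i|=\tau+s+1$ orthogonal to the earlier columns and to all components of all vectors produced so far. After time $t$, choose all remaining columns in the same way, counting $\tilde x$ among these vectors.

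This construction is consistent. A vector sent at time $s$ has components orthogonal to every $e_i$ with $|i|>\tau+s$. The answer of processor $k$ therefore depends only on the columns with $|i|\le\tau+s+\tau_k$. These have been fixed when the answer arrives, at time $s+\tau_k$.

The components of $\tilde x$ are orthogonal to every $e_i$ with $|i|>\tau+t$. As $H\succeq D\otimes I$,

$$\|\tilde x-x^*\|_H^2\ge\|v\|_D^2\sum_{|i|>\tau+t}\xi_i^2. \tag{13}$$

Combining (11)–(13) proves the theorem. $\square$

Theorems 3.2 and 4.1 together give the main result.

**Corollary 4.2.** *Let $T(\varepsilon)$ be the least time in which a deterministic method guarantees relative error $\varepsilon$ in the $H$-norm throughout $\mathcal P$. On pipelined processors,*

$$\lim_{\varepsilon\to0}\frac{T(\varepsilon)}{\ln(1/\varepsilon)}=\frac1{\eta_*}.$$

*On serial processors, all limit points of this quotient lie in $[1/\eta_*,4/\eta_*]$.*

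We next compare this with methods organized as in [4,5], in the symmetric case. Let $\mathcal D$ be the algebra generated by the diagonal matrices and the matrices $Q\otimes I_m$. A *barrier method* starts from $b$ and proceeds in major steps. In each step, processor $k$ applies to the available vectors any matrices from the algebra generated by $\mathcal D$ and its own $C_k$. The host then combines all vectors obtained so far, using matrices from $\mathcal D$.

This allows any number of local iterations, exact local solves, momentum, and diagonal weights of either sign. Every processor contributes to every step, so with delays exactly $\tau_k$ a step lasts at least $\tau$.

**Theorem 4.3.** *Consider the symmetric case, and suppose that the processors can be divided into two groups with equal sums of the $B_k$. Let $\sigma$ be the largest number with $(\cosh\sigma-1)\sum_kB_k\preceq D$. For every $s$ there is a system in $\mathcal P$ on which every barrier method, after $s$ major steps, has relative error at least $\frac12\mathrm e^{-\sigma(s+2)}$ in the $A$-norm.*

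**Proof.** Let $J_1$ exchange the indices $2i$ and $2i+1$ of $\mathbb Z_M$, and let $J_2$ exchange $2i-1$ and $2i$. Take $A_0=D\otimes I$, with $C_k=B_k\otimes J_1$ in the first group and $C_k=B_k\otimes J_2$ in the second.

Since $J_1+J_2=U+U^{-1}$, the matrix $A$ is the one in the preceding proof with $V=I$ and all delays equal to one. For those delays $\eta_*=\sigma$. Take the corresponding $x^*$, so that $b$ is supported in $|i|\le1$.

Matrices in $\mathcal D$ do not couple different indices $i$. The matrices available to one processor couple an index only with its partner under $J_1$, or only with its partner under $J_2$. After $s$ steps, all vectors are therefore supported in $|i|\le s+1$. Now apply (11)–(13) with $\tau=1$ and $t=s$. $\square$

Under this balance condition, a barrier method has worst-case rate at most $\sigma/\tau$ per unit time. The synchronous Chebyshev method already attains this rate, so further local iterations do not improve it. Removing the barrier can improve it: in the setting of (5), the ratio of $\eta_*$ to $\sigma/\tau$ tends to $\tau/(\sum_kw_k\tau_k^2)^{1/2}$, which can be arbitrarily large.

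## 5. Convergence theory for convex problems

A similar dependence on the delays holds without linearity. Let $f=f_0+\sum_{k=1}^Kf_k$, where $f_0$ is closed, proper and convex and is handled by the host. Processor $k$ returns gradients of $f_k$. Assume that $B_k\succeq0$, $\sum_kB_k\succ0$, and

$$0\le f_k(x)-f_k(y)-\nabla f_k(y)^{\mathsf T}(x-y)\le\|x-y\|_{B_k}^2\qquad(x,y\in\mathbb R^n). \tag{14}$$

This includes symmetric positive definite linear complementarity problems. The method below combines Nesterov's averaging [16] with one proximal term for each processor. A related mixture of proximal terms was used for multi-timescale primal–dual methods by Zhang and Jaillet [20].

**Method 5.1** (*Convex minimization on serial processors*).

1. Choose $x^0$ and an integer $t\ge1$. For each $k$, suppressing this index, put $s_{-1}=0$, $s_j=\min(j\tau_k,t)$ and $a_j=s_j^2-s_{j-1}^2$ for $0\le j\le\lceil t/\tau_k\rceil$. Block $j\ge1$ consists of the indices $s_{j-1}<p\le s_j$.
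2. With $\bar x_{-1}=\bar x_0=x^0$, define for $j\ge1$
$$\bar x_j=\frac1{a_j}\sum_{p\in\text{block }j}(2p-1)x^p,\qquad y_j=\frac1{s_j^2}\Big(\sum_{i=1}^{j-2}a_i\bar x_i+(s_j^2-s_{j-2}^2)\bar x_{j-2}\Big).$$
Let $L_j$ be the linearization of $f_k$ at $y_j$.
3. For $p=1,\dots,t$, let $x^p$ minimize
$$\psi_p(x)=f_0(x)+\sum_k\Big[L_{k,j}(x)+\frac{36\tau_k^2}{a_{k,j}}\|x-\bar x_{k,j-1}\|_{B_k}^2\Big],$$
where $j=j(k,p)$ is the block of processor $k$ that contains $p$.
4. Return $X=t^{-2}\sum_{p=1}^t(2p-1)x^p$.

We have $y_1=y_2=x^0$, and each later $y_j$ is known a full block before it is needed. Hence $x^p$ can be formed at time $\tau+p-1$.

**Theorem 5.1.** *Under the assumptions of this section, every $x$ with $f(x)<\infty$ satisfies*

$$f(X)-f(x)\le\frac{36}{t^2}\sum_k\tau_k^2\|x^0-x\|_{B_k}^2.$$

**Proof.** Fix $k$. Put $X_0=x^0$, $X_j=s_j^{-2}\sum_{i=1}^ja_i\bar x_i$ and $d_j=\bar x_j-\bar x_{j-1}$. The last $X_j$ equals $X$. By (14),

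$$s_j^2f_k(X_j)\le s_{j-1}^2f_k(X_{j-1})+a_jL_j(\bar x_j)+s_j^2\|X_j-y_j\|_{B_k}^2.$$

Moreover, $s_j^2(X_j-y_j)=a_jd_j+(a_j+a_{j-1})d_{j-1}$, where $a_j\le2\tau_ks_j$, $a_j+a_{j-1}\le4\tau_ks_j$ and $d_0=0$. Summing over $j$ and using Minkowski's inequality gives

$$t^2f_k(X)\le\sum_ja_jL_j(\bar x_j)+36\tau_k^2\sum_j\|d_j\|_{B_k}^2. \tag{15}$$

For any $z$, Jensen's inequality gives

$$\|\bar x_j-z\|_{B_k}^2\le\frac1{a_j}\sum_{p\in\text{block }j}(2p-1)\|x^p-z\|_{B_k}^2. \tag{16}$$

By (15), by (16) with $z=\bar x_{j-1}$, and by the convexity of $f_0$,

$$t^2f(X)\le\sum_p(2p-1)\psi_p(x^p).$$

Since $x^p$ minimizes $\psi_p$ and $L_{k,j}\le f_k$,

$$\psi_p(x^p)\le f(x)+\sum_k\frac{36\tau_k^2}{a_{k,j}}\big(\|x-\bar x_{k,j-1}\|_{B_k}^2-\|x-x^p\|_{B_k}^2\big).$$

Multiply by $2p-1$, sum over $p$, and use (16) with $z=x$. For each $k$ the sum over the blocks telescopes to at most $36\tau_k^2\|x-x^0\|_{B_k}^2$, which proves the assertion. $\square$

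Suppose in addition that $f(x)-f(x^*)\ge\frac12\|x-x^*\|_D^2$ for all $x$, and define $\eta_*$ by (4) with $F_k=0$. Then $\sum_k\tau_k^2B_k\preceq2D/\eta_*^2$. A run with $t=\lceil24/\eta_*\rceil$ therefore divides $f-f(x^*)$ by at least 4, in time at most $\tau+24/\eta_*$. The symmetric systems of Theorem 4.1 are problems of this kind. So, whenever $\eta_*\tau\le1$, the restarted method has the optimal deterministic worst-case rate up to an absolute constant.

## 6. Conclusion and remarks

For positive definite systems with known delay bounds and spectral bounds, we have found the optimal worst-case rate of deterministic methods on pipelined processors, and a multisplitting method that attains it. When $\eta_*\tau$ is small, (3) shows that the symmetric pieces enter through the squares of their delays, and the skew-symmetric pieces through the delays themselves. Within the model (2) and under its balance condition, Theorem 4.3 confirms the suggestion in [4] that asynchronous methods can outperform nonstationary ones.

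The analysis assumes exact arithmetic and does not charge for storing delayed vectors. The lower bounds concern the worst system of a class, and a particular system may be solved faster. The best constant for serial processors remains open, as does the optimal rate when no bounds on the delays are known in advance.
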